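# Stability on Every FIFO Fluid Network Forces a Smooth MAC Layer to Optimize

Claude

*Autonomous unpublished manuscript*

## Abstract

Price and Javidi designed a MAC layer and a transport layer that interact through per-user queues and jointly solve an optimization problem. This paper proves a converse. We use a fluid model with FIFO links and propagation delays, and allow any finite-dimensional MAC algorithm that is smooth near a nondegenerate operating point.

Suppose the Jacobian of the MAC's equilibrium log-rates with respect to its backlogs is not symmetric. Then for every elastic delay-based transport algorithm, and every choice of time scales, some wired network with fixed-window cross traffic makes the nonlinear system unstable. For fixed-window transport we obtain a characterization. A positive, locally Lipschitz, piecewise smooth law from backlogs $B$ to rates $\alpha$ can be implemented stably over all wired networks if and only if it maximizes $\sum_i B_i\log\alpha_i-R(\alpha)$ for some cost $R$. For an internally stable implementation of such a law, we find the exact speed at which growing modes disappear from all fixed-window networks.

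As an application, we consider the measured-interference approximation of Price and Javidi, with MAC queueing delay as the coordination signal. In a two-sector example it is unstable on some wired network however its loops are tuned.

## I. INTRODUCTION

The designer of a wireless MAC layer does not know which wired network will carry its traffic. A modular design must therefore work with all of them. Price and Javidi [1] proposed such a design for the CDMA uplink. Each mobile keeps a queue between its transport and MAC layers, and the delay in that queue serves as a Lagrange multiplier. Their design belongs to the program of layering as optimization decomposition [4], which obtains protocols by splitting an optimization problem into pieces.

That program treats optimization as a way to obtain stable protocols. It leaves open whether a stable MAC layer has to optimize anything. The question is practical, because implementations are approximate. In [1], the base station replaces the gradient of the dual function by the interference it can measure. Moreover, real links see the output of upstream queues rather than the source rates. The authors single out the stability of the resulting transport, MAC and power control loops as their most interesting open problem.

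We show that, in the fluid model of Section II, optimization is necessary. Let $a(B)$ be the rates at which a smooth MAC algorithm is in equilibrium when its backlogs are held at $B$. Stability over every wired network requires the reciprocity relations

$$\frac{\partial\log a_i}{\partial B_k}=\frac{\partial\log a_k}{\partial B_i}.$$

No elastic delay-based transport algorithm can compensate for their failure, and neither can any choice of gains. For fixed-window transport, reciprocity together with convexity is necessary and sufficient for a stable implementation to exist. These two conditions say exactly that the MAC maximizes a backlog-weighted sum of log-rates minus a cost.

Section II reviews earlier work and sets up the model. Section III states the characterization. Section IV treats coordination signals and time scales, and Section V applies the results to CDMA. Section VI concludes. The main proofs are in the appendices.

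## II. BACKGROUND MATERIAL

### A. Previous and Related Work

The optimization view of congestion control goes back to [2] and [3], and its cross-layer extensions are surveyed in [4] and [5]. These works derive algorithms from an objective, or identify the objective of a given protocol. We are not aware of an earlier result showing that stability forces a general dynamic MAC algorithm to have an objective.

The closest results concern open queueing networks. Bramson [6] proved convergence for FIFO fluid networks of Kelly type using an entropy functional. Bramson, D'Auria and Walton [7] extended the method to the scheduler that maximizes $\sum_i B_i\log\alpha_i$. In contrast, MaxWeight with queue-length weights can be unstable in multihop networks [8], [9], although dividing the weights by the traffic intensities restores stability in single-class networks [8]. These results treat particular schedulers with exogenous arrivals. Our necessity theorem covers all smooth MAC algorithms under end-to-end control. Our sufficiency proof adapts the functional of [6] and [7] to windows and propagation delays.

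Massoulié and Roberts [10] identified the objective that fixed windows maximize in equilibrium. Walton [11] derived utility maximization from the stationary laws of window-controlled queues. Andrews and Slivkins [12] constructed oscillations of TCP-like control in networks whose servers are not all FIFO. Tang et al. [13] describe window control by integral equations for the per-link rates, and report queue oscillations under constant windows in that model. We use instead the FIFO fluid equations of [6] with propagation delays. In these, identity (20) below excludes periodic oscillation of the queue lengths in a wired fixed-window network.

Several tools come from other fields.

- Stability against *all* passive environments is known to require passivity [14], [15], and it is classical that a positive real matrix has a Hermitian positive semidefinite residue at the origin. Here the environment must be an actual FIFO network, so we have to show that such networks are rich enough.
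- Our construction of these networks resembles the synthesis of unitary matrices from beam splitters [16].
- We pass from linear to nonlinear instability by Grenier's method of high-order approximate solutions [17].
- The algebra behind Theorem 1(b) is a special case of the theory of real stable determinantal polynomials; see [18].

### B. Network Setting and Layer Models

There are $M$ sources, of which the first $N$ are wireless. Each follows a fixed route through one or more distinct queues with unlimited buffers. A wireless route begins with the source's own MAC queue, indexed by $0$. All other queues are wired links.

The cumulative arrivals and departures of flow $i$ at queue $j$ are nondecreasing Lipschitz functions $A_{ij}$ and $D_{ij}$. Fluid leaving queue $j$ travels for a time $d_{ij}>0$. It then joins the next queue or, at the end of the route, returns to the source as an acknowledgment. Let $X_i$ and $Y_i$ be the cumulative amounts sent and acknowledged, so that $X_i$ is the arrival process at the first queue. Put $d_i=\sum_j d_{ij}$.

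Throughout, "smooth" means $C^\infty$, $[x]$ is the diagonal matrix with diagonal $x$, and $\mathrm i=\sqrt{-1}$.

**Link Model**

Link $j$ has capacity $C_j$ and delay $\lambda_j=\sum_i(A_{ij}-D_{ij})/C_j\ge0$. Its total departure rate is at most $C_j$, with equality while $\lambda_j>0$. Service is FIFO:

$$D_{ij}(t+\lambda_j(t))=A_{ij}(t).\tag{1}$$

For a solution that ends at a finite time, (1) also defines the departures of the fluid still in the queue. We write $q_i$ for the sum of the $\lambda_j$ along route $i$.

**MAC Layer Algorithm**

Let $B_i=X_i-D_{i0}\ge0$ be the MAC backlogs. A MAC algorithm is any finite-dimensional system

$$\dot\zeta=F(\zeta,B),\qquad \alpha=G(\zeta,B).\tag{2}$$

The queues obey $\dot D_{i0}\le\alpha_i$, with equality while $B_i>0$. The state $\zeta$ may contain prices, transmit powers and filters, so (2) includes the power control loop.

An *operating point* is a zero $(\zeta^*,B^*)$ of $F$ such that $B^*$ and $x=G(\zeta^*,B^*)$ are positive, $F$ and $G$ are smooth nearby, and $F_\zeta$ is invertible. Solving $F=0$ for $\zeta$ gives the *equilibrium law* $\alpha=a(B)$ near $B^*$. The transfer matrix from backlogs to log-rates is

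$$J(s)=[x]^{-1}\big(G_B+G_\zeta(sI-F_\zeta)^{-1}F_B\big),\qquad J_{ik}(0)=\frac{\partial\log a_i}{\partial B_k}(B^*).\tag{3}$$

Multiplying the components of $F$ by positive gains leaves $J(0)$ unchanged.

**Transport Layer Algorithm**

Source $i$ observes its round-trip time $T_i$, defined by $X_i(t-T_i(t))=Y_i(t)$. It runs a smooth finite-dimensional system

$$\dot\chi_i=\phi_i(\chi_i,T_i),\qquad \dot X_i=\kappa_i\dot Y_i+\psi_i(\chi_i,T_i),\qquad\kappa_i\in\{0,1\}.\tag{4}$$

If $\kappa_i=0$, then $\psi_i$ is the sending rate. If $\kappa_i=1$, it is the rate of change of the window. A *fixed window* has $X_i=Y_i+w_i$.

At an equilibrium with rate $x_i$ and round-trip time $T_i^*$, let $c_i(s)$ be the transfer function from $T_i$ to $\psi_i$. Put

$$E_i(s)=\frac{c_i(s)e^{-sT_i^*}-x_is}{c_i(s)-\kappa_ix_is}.\tag{5}$$

We call the source *elastic* if the denominator is not identically zero and $E_i(s)\to1$ as $s\to0$. This holds whenever the steady-state rate has a nonzero derivative with respect to the round-trip time. In particular, it holds for fixed windows, for rules $x_i=\mathrm{const}/(T_i-d_i)$, and for smooth Vegas-type window updates at any gain.

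### C. Compatible Rate Assignments

An *equilibrium* is a solution with constant positive rates and constant delays, backlogs and internal states. We require each link to have either positive delay or spare capacity.

**Definition 1:** An equilibrium is *stable* if for every $\epsilon>0$ there is a $\delta>0$ with the following property. Suppose a solution on $(-\infty,t_1]$ has its rates, delays, backlogs and internal states within $\delta$ of equilibrium for $t\le0$. Then

$$\int_{t-1}^{t}|\dot D_{i0}(r)-x_i|\,dr\le\epsilon\qquad\text{for all }t\le t_1,\ i\le N.$$

Otherwise the equilibrium is *unstable*.

This requirement is weak. It asks only that the wireless throughputs remain close to equilibrium.

**Definition 2:** A MAC algorithm is *compatible* at an operating point if, in every network whose sources all have fixed windows, every equilibrium with the MAC at that point is stable.

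## III. CHARACTERIZATION OF MODULAR RATE ASSIGNMENTS

The first result gives the obstructions to stability. It is proved in Appendices I and II.

**Theorem 1:** Consider any MAC algorithm at an operating point.

(a) Suppose $J(0)$ is not symmetric. Choose any $q_i,d_i>0$. For the wireless sources, choose any elastic transport algorithms that are in equilibrium at rates $x_i$ and round-trip times $B_i^*/x_i+q_i+d_i$. Then some acyclic wired network has an unstable equilibrium with exactly these rates and delays, and with the MAC at the given operating point. The wired sources in this network have fixed windows and use one link each.

(b) Suppose $J(0)$ has a negative principal minor, or its entries satisfy $J_{ij}J_{jk}J_{ki}\ne J_{ji}J_{kj}J_{ik}$ for some three distinct users. Then there are fixed windows and propagation delays that give an unstable equilibrium at this operating point, with no wired queue at all.

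In part (a), the algorithms may be tuned using the equilibrium rates, queueing delays and propagation delays. The mechanism is as follows. An asymmetric $J(0)$ amplifies some traffic pattern of low frequency $\omega$ by a term of order $\omega$. An elastic source can attenuate it only by a term of order $\omega^2$. A wired network can then return the amplified pattern to its original shape with almost no loss.

The next result identifies the laws that avoid these obstructions.

**Theorem 2:** Let $a:[0,\infty)^N\to(0,\infty)^N$ be locally Lipschitz, and smooth on an open set $\Omega\subset(0,\infty)^N$ of full measure. The following are equivalent.

(i) For each $B^*\in\Omega$, some MAC algorithm with equilibrium law $a$ near $B^*$ is compatible there.

(ii) There is a function $R:(0,\infty)^N\to\mathbb R\cup\{+\infty\}$, not identically $+\infty$, such that

$$a(B)\in\arg\max_\alpha\Big(\sum_{i=1}^NB_i\log\alpha_i-R(\alpha)\Big)\qquad\text{for all }B\ge0.\tag{6}$$

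(iii) There is a convex function $\Phi$ with $\log a=\nabla\Phi$.

The cost $R$ can encode a feasible rate region together with a utility that the MAC assigns to rates. Under (iii), one valid choice is

$$R(\alpha)=\sup_{B\ge0}\Big(\sum_iB_i\log\alpha_i-\Phi(B)\Big).\tag{7}$$

The implication from (iii) to (i) follows from the next theorem, which also identifies what the whole stack optimizes. For wired sources, set $B_i=0$.

**Theorem 3:** Let $\Phi$ be convex and continuously differentiable on $[0,\infty)^N$. Let the MAC be the memoryless rule $\log\alpha=\nabla\Phi(B)$, and let all sources have fixed windows $w_i>0$. Then, in every network, every equilibrium is stable. Moreover, every solution defined for all positive times satisfies

$$\frac{X_i(t)}t\to x_i^\circ,\qquad\frac{w_i-B_i(t)}{d_i+q_i(t)}\to x_i^\circ .$$

Here, with $R$ given by (7), $x^\circ$ is the unique solution of

$$\max_{x>0}\ \sum_{i=1}^M(w_i\log x_i-d_ix_i)-R(x_1,\dots,x_N)\quad\text{s.t.}\quad\sum_{i\text{ uses }j}x_i\le C_j\ \ \forall j.\tag{8}$$

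Theorems 2 and 3 are proved in Appendix III.

## IV. PRACTICAL DISTRIBUTED IMPLEMENTATION

### A. Signaling Mechanisms

Dual decomposition leads to MAC rules that maximize $\sum_i\nu_i\alpha_i$ minus a cost, where $\nu$ is a coordination signal. Such a rule has the form $\alpha=\nabla\Psi(\nu)$ with $\Psi$ convex. In [1], using backlog or delay for $\nu$ corresponds to two choices of step size. Over FIFO links the two choices behave differently.

**Corollary 1:** Let $\Psi$ be smooth and convex near the relevant point.

(a) Suppose the equilibrium law is $\alpha=\nabla\Psi(B)$. If $\partial_i\partial_k\Psi(B^*)\neq0$ for two users with $x_i\ne x_k$, then Theorem 1(a) applies.

(b) Suppose the equilibrium law satisfies $\alpha=\nabla\Psi(\nu)$ with $\nu_i=B_i/\alpha_i$. Then $J(0)$ is symmetric and positive semidefinite.

**Proof:** In (a), $J_{ik}(0)=\partial_i\partial_k\Psi/x_i\neq J_{ki}(0)$. In (b), put $S=[x]^{-1}\nabla^2\Psi\,[x]^{-1}$. Differentiation gives $d\log\alpha=S(dB-[B^*]\,d\log\alpha)$. Hence

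$$J(0)=S^{1/2}\big(I+S^{1/2}[B^*]S^{1/2}\big)^{-1}S^{1/2}.\qquad\square$$

### B. Time Scales

Price and Javidi suggest obtaining convergence by running the feedback loops fast enough. Replace the first equation of (2) by $\varepsilon\dot\zeta=F(\zeta,B)$, so that $J(s)$ becomes $J(\varepsilon s)$. By Theorem 1, no value of $\varepsilon$ gives a compatible MAC unless $J(0)$ is symmetric and positive semidefinite.

In the remaining case there is an exact threshold, and it depends only on the MAC. A *growing mode* is a nonzero solution of the linearized equations that is proportional to $e^{st}$ with $\operatorname{Re}s>0$.

**Theorem 4:** Suppose all eigenvalues of $F_\zeta$ have negative real part and $J(0)$ is symmetric and positive semidefinite. Define

$$\Gamma=\sup_{\omega>0}\ \lambda_{\max}\Big(-[x]^{1/2}\,\frac{J(\mathrm i\omega)-J(\mathrm i\omega)^*}{\mathrm i\omega}\,[x]^{1/2}\Big).\tag{9}$$

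Then $0\le\Gamma<\infty$. Consider fixed-window networks in equilibrium with the MAC at the given operating point.

(a) If $\varepsilon\Gamma\le1$, none of them has a growing mode.

(b) If $\varepsilon\Gamma>1$, one of them, with an acyclic wired part, has a growing mode and is unstable.

**Proof:** See Appendix IV.

As an example, take a single user whose rate follows a multiple of its backlog through a first-order lag with time constant $\varepsilon$. Then $J(s)=1/(B^*(1+s))$ and $\Gamma=2x/B^*$. The standing MAC delay $B^*/x$ must be at least twice the lag. This gives an exact instance of the trade-off between delay and robustness suggested by the simulations in [1].

## V. APPLICATION TO CDMA NETWORKS

We follow the radio model of [1]. Mobile $i$ transmits with power $P_i$, is tracked by sector $l_i$, and has fixed gain $g_{il}>0$ to sector $l$. Let $W$ be the chip bandwidth, $N_0$ the noise density, $\gamma$ the target $E_b/N_t$, and $K$ the limit on rise over thermal. Put

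$$I_i=N_0W+\sum_{k\ne i}g_{kl_i}P_k,\qquad Z_l=1+\sum_i\frac{g_{il}P_i}{N_0W}.$$

We use Foschini–Miljanic power control [19] and the measured-interference price update of [1, Eq. (10)]:

$$\dot P_i=k_i\Big(\frac{\gamma\alpha_iI_i}{Wg_{il_i}}-P_i\Big),\qquad\dot\mu_l=\beta(Z_l-1-K).\tag{10}$$

Prices are projected to stay nonnegative. A sector with $\mu_l=0$ and $Z_l<1+K$ is omitted from the state. The MAC queue is served at rate $\alpha_i$, so decoding errors during transients are ignored.

The MAC rule of [1, Eq. (9)] is

$$\alpha_i=\arg\max_{0<\alpha\le W/4}\Big(\sigma\log\alpha+\nu_i\alpha-\frac{p_i\alpha}{W+\gamma\alpha}\Big),\qquad p_i=\sum_l\frac{g_{il}}{g_{il_i}}\mu_l,\tag{11}$$

where $\sigma>0$. We take $\nu_i=B_i/\alpha_i$, the MAC queueing delay. We omit the token bucket of [1], whose purpose is to permit negative $\nu_i$.

**Corollary 2:** There is a layout with two sectors and two mobiles in which (10)–(11) has an operating point with $J(0)$ not symmetric. Hence, for all gains $k_1,k_2,\beta>0$ and all elastic transport algorithms as in Theorem 1(a), some wired network makes the system unstable.

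**Proof:** See Appendix IV.

The convergence theorem in [1] concerns a different system, with exact gradients and links that see the source rates.

Reciprocity can be restored without changing (10), by charging each mobile for the interference it causes to other users. Such prices are standard [20], [21]. Replace (11) by

$$\alpha_i=\frac{Wg_{il_i}(\sigma+B_i)}{\gamma I_i\pi_i},\qquad\pi_i=\sum_{k\ne i}\frac{(\sigma+B_k)g_{il_k}}{I_k}+\sum_l\frac{\mu_lg_{il}}{N_0W}.\tag{12}$$

**Proposition 1:** Let $N\ge2$. Consider an equilibrium of (10) and (12) with $B$ held at a positive value and all $\alpha_i<W/4$. Suppose the sectors with $Z_l=1+K$ have positive prices and linearly independent gain vectors $(g_{il})_i$. Then the hypotheses of Theorem 4 hold for all gains $k_i,\beta>0$.

**Proof:** See Appendix IV.

In this system, multiplying $\beta$ and all the weights $\sigma+B_i$ by a common factor divides $J(s)$, and hence $\Gamma$, by that factor. This agrees with the observation in [1] that a larger $\sigma$ can offset slower loops.

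## VI. CONCLUSIONS AND FUTURE WORK

In the fluid model, a smooth MAC layer that is stable with every wired network must solve an optimization problem in equilibrium. The condition can be checked from its static response alone. An approximation that breaks reciprocity cannot be repaired by separating time scales or by changing the elastic transport algorithm.

Three questions remain. First, our positive results assume fixed windows, and Theorem 4(a) is a statement about the linearization. Adaptive windows and global convergence of dynamic MAC algorithms need further work. Second, the networks in Theorem 1(a) can have many links. Theorem 1(b) needs none, but the exact condition for a bounded number of links is open. Third, discontinuous schedulers and random channels lie outside the model.

## APPENDIX I: FROM GROWING MODES TO INSTABILITY

**Lemma 1:** Consider the equation

$$z(t)=\sum_{k=1}^mQ_k\,z\big(t-\tau_k-\ell_k\cdot z(t)\big)+\int_{-\infty}^tf(z(r))\,dr.\tag{13}$$

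Here the $Q_k$ are real matrices, the $\ell_k$ are real vectors, $\tau_k>0$, and $f$ is smooth near $0$ with $f(0)=0$. Put

$$\Delta(s)=I-\sum_kQ_ke^{-s\tau_k}-f'(0)/s.$$

Suppose $\Delta(s_0)v=0$ and $\rho=\operatorname{Re}s_0>0$. Then (13) has a Lipschitz solution on some interval $(-\infty,t_0]$ such that, as $t\to-\infty$,

$$z(t)=\operatorname{Re}(ve^{s_0t})+o(e^{\rho t}),\qquad\dot z(t)=O(e^{\rho t}).$$

**Proof:** Write $\mathcal F(z)$ for the right side of (13), and $\mathcal L$ for the linearization of $z-\mathcal F(z)$ at $0$. Let $L$ be a Lipschitz constant of $f$ near $0$. Choose $\rho'\ge2\rho$ so that

$$2\sum_k\|Q_k\|e^{-\rho'\tau_k/2}+L/\rho'\le\tfrac12,$$

and choose an integer $P\ge\rho'/\rho$.

*Approximate solution.* Let $\mathcal E_p$ be the space of real finite sums of terms $c\,t^je^{\xi t}$ with $\operatorname{Re}\xi=p\rho$. For $p\geq1$, the operator $\mathcal L$ maps $\mathcal E_p$ onto itself. To see this, note that $\det\Delta(s)\to1$ as $s\to+\infty$, so $\Delta^{-1}$ is meromorphic in the right half-plane. A preimage of $c\,t^je^{\xi t}$ is then

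$$\operatorname{Res}_{s=\xi}\ j!\,(s-\xi)^{-j-1}e^{st}\Delta(s)^{-1}c.$$

Put $U=z_1+\dots+z_P$, where $z_1=\operatorname{Re}(ve^{s_0t})$ and $z_p\in\mathcal E_p$. Expand $U(t-\tau_k-\ell_k\cdot U(t))$ about $t-\tau_k$, and $f(U)$ about $0$, by Taylor's formula. The component of $U-\mathcal F(U)$ in $\mathcal E_p$ is $\mathcal Lz_p$ plus terms involving only $z_1,\dots,z_{p-1}$. It vanishes for $p=1$. Choose $z_2,\dots,z_P$ in turn so that it vanishes for all $p\le P$.

All derivatives of $U$ are $O(e^{\rho t})$. Hence the Taylor remainders and their first derivatives are $O(e^{(P+1)\rho t})$. The other remaining terms lie in spaces $\mathcal E_p$ with $p>P$. Thus $\mathcal F(U)-U$ and its derivative are $o(e^{\rho't})$.

*Correction.* Let $\mathcal K$ be the set of Lipschitz functions $y$ on $(-\infty,t_0]$ that vanish at $-\infty$ and satisfy $|\dot y(t)|\le\rho'e^{\rho't}$ almost everywhere. It is complete under the norm $\|y\|_*=\sup_t|y(t)|e^{-\rho't}$. Consider the map $y\mapsto\mathcal F(U+y)-U$. Below, $o(1)$ refers to $t_0\to-\infty$ and is uniform on $\mathcal K$.

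Put $\theta_k(t)=t-\tau_k-\ell_k\cdot(U+y)(t)$, and let $\theta_k^0$ be the same function for $y=0$. For sufficiently negative $t_0$ we have $\theta_k\le t-\tau_k/2$ and $\frac12\le\dot\theta_k\le2$. The derivative of $\mathcal F(U+y)-\mathcal F(U)$ is

$$\sum_kQ_k\Big(\dot y(\theta_k)\dot\theta_k+\dot U(\theta_k)\dot\theta_k-\dot U(\theta_k^0)\dot\theta_k^0\Big)+f(U+y)-f(U).$$

Its norm is at most $(\frac12+o(1))\rho'e^{\rho't}$. So the map preserves $\mathcal K$.

For $y_1,y_2\in\mathcal K$, the Lipschitz constant of $U+y_2$ is $o(1)$. Therefore the $k$th delayed terms differ by at most

$$\big(e^{-\rho'\tau_k/2}+o(1)\big)\|y_1-y_2\|_*\,e^{\rho't}.$$

The integral terms differ by at most $(L/\rho')\|y_1-y_2\|_*e^{\rho't}$. The map is thus a contraction, and its fixed point gives the solution $z=U+y$. $\square$

We now put the network into the form (13). A link with spare capacity passes small perturbations unchanged, so consider an equilibrium in which every link has delay $\lambda_j^*>0$. A tilde denotes deviation from equilibrium. Let $\lambda_j^*+\delta_j(t)$ be the time spent in link $j$ by the fluid that leaves it at time $t$. For deviations that decay exponentially as $t\to-\infty$, the exact equations are

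$$\begin{aligned}
\tilde D_{ij}(t)&=\tilde A_{ij}(t-\lambda_j^*-\delta_j(t))-x_i\delta_j(t),\\
C_j\delta_j(t)&=\textstyle\sum_i\tilde A_{ij}(t-\lambda_j^*-\delta_j(t)),\\
x_i\tilde T_i(t)&=\tilde X_i(t-T_i^*-\tilde T_i(t))-\tilde Y_i(t).
\end{aligned}\tag{14}$$

By (2) and (4), the quantities $\tilde\zeta$, $\tilde\chi_i$, $\tilde D_{i0}$ and $\tilde X_i-\kappa_i\tilde Y_i$ are integrals from $-\infty$ of smooth functions of the deviations. Each $\tilde Y_i$ is a delayed departure count. Each $\tilde A_{ij}$ is either $\tilde X_i$ or a delayed departure count. Substituting the second line of (14) into the last term of the first therefore gives (13), with $z=(\tilde X,\tilde D,\delta,\tilde T,\tilde\zeta,\tilde\chi)$.

Conversely, a solution of (13) with $z$ and $\dot z$ small is a solution of the network model. Its counts are increasing and its backlogs are positive. Summing the first line of (14) over $i$ shows that link $j$ serves at rate $C_j$. Its delay at time $t-\lambda_j^*-\delta_j(t)$ is then $\lambda_j^*+\delta_j(t)$, which gives (1).

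Write hats for the amplitudes of a mode $e^{st}$, and put $u=(\hat D_{i0})_{i\le N}$. A propagation delay $d$ multiplies an amplitude by $e^{-sd}$. The other linearized equations are

$$su=[x]J(s)\hat B,\qquad\hat X_i=u_i+\hat B_i\ \ (i\le N),\qquad\hat Y_i=E_i(s)\hat X_i,\tag{15}$$

$$\hat D_{ij}=e^{-s\lambda_j^*}\hat A_{ij}-x_i\hat\delta_j,\qquad\sum_i\hat D_{ij}=0.\tag{16}$$

Solutions of (15)–(16) correspond to null vectors of $\Delta(s)$, provided $s$ is neither an eigenvalue of an internal state matrix nor a zero of a denominator in (5). This proviso holds for all small $s\ne0$.

**Lemma 2:** Suppose every link has positive equilibrium delay. If there is a growing mode with $u\ne0$, then the equilibrium is unstable.

**Proof:** Normalize the mode so that some $u_i=1$, and apply Lemma 1. The resulting solution tends to equilibrium, together with its rates, as $t\to-\infty$. Since $\tilde D_{i0}$ is not constant, there is a $t_1$ with $\int_{t_1-1}^{t_1}|\dot D_{i0}-x_i|>0$. Let $\epsilon$ be half this integral. For every $\delta>0$, a time translate of the solution violates Definition 1. $\square$

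## APPENDIX II: SUPPORTING LEMMAS AND PROOF OF THEOREM 1

Give $\mathbb C^N$ the norm $\|u\|^2=\sum_i|u_i|^2/x_i$. For a nonempty set $S$ of wireless flows, define the orthogonal projection $\Pi_S$ by

$$(\Pi_Su)_i=\frac{x_i}{x_S}\sum_{k\in S}u_k\quad(i\in S),\qquad(\Pi_Su)_i=0\quad(i\notin S),$$

where $x_S=\sum_{k\in S}x_k$. Put $M_S(m)=I+(m-1)\Pi_S$.

**Lemma 3:** Let $\omega,\Lambda>0$ and $0<|m_0|<1$. For all $(s,m)$ sufficiently close to $(\mathrm i\omega,m_0)$ with $\operatorname{Re}s>0$, there is a chain of links with the following properties.

1. Each link carries the flows in $S$ and one fixed-window source of its own.
2. Each link has positive equilibrium delay, and these delays sum to $\Lambda$.
3. Apart from a common propagation delay, which may have any positive value, the chain acts on the amplitudes of the flows in $S$ as $e^{-s\Lambda}M_S(m)$.

**Proof:** First take one link with delay $\lambda$ and capacity $x_S+y$. Give its own source rate $y$, round-trip time $\theta>\lambda$ and window $y\theta$. By (16), the departure amplitude of that source is $-y\hat\delta/(1-e^{-s\theta})$. The condition $\sum\hat D=0$ then gives

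$$\hat\delta=\frac{e^{-s\lambda}\sum_{i\in S}\hat A_i}{x_S+y/(1-e^{-s\theta})}.$$

So the link acts on the flows in $S$ as $e^{-s\lambda}M_S(m_1)$, where

$$m_1^{-1}-1=\frac{x_S}{y}\,(1-e^{-s\theta}).\tag{17}$$

Fix a branch of the logarithm near $m_0$. Since $\operatorname{Re}\log m_0<0$, we have $\operatorname{Re}(m_0^{-1/n}-1)>0$ for a large integer $n$. Use $n$ identical links with $\lambda=\Lambda/n$. It remains to solve (17) with $m_1=m^{1/n}$.

As $\omega\theta$ runs through $(2\pi k,2\pi(k+1))$, the argument of $1-e^{-\mathrm i\omega\theta}$ decreases from $\pi/2$ to $-\pi/2$. Take $k$ with $2\pi k/\omega>\Lambda$. Choose $\theta_1<\theta_2$ in this range at which the argument lies strictly on opposite sides of $\arg(m_0^{-1/n}-1)$. These strict inequalities persist for nearby $(s,m)$. By the intermediate value theorem, some $\theta\in(\theta_1,\theta_2)$ makes the arguments of the two sides of (17) equal. Choose $y$ to make their moduli equal. $\square$

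The next lemma shows that, at a given frequency, wired networks can perform essentially any transformation that reduces the norm.

**Lemma 4:** Let $\omega,q_i,d_i>0$. Let $u(s),v(s)\in\mathbb C^N$ be continuous near $\mathrm i\omega$. Suppose that $\|v(\mathrm i\omega)\|<\|u(\mathrm i\omega)\|$ and that no $v_i(\mathrm i\omega)$ is zero. Then, for $s=\mathrm i\omega+\rho$ with any sufficiently small $\rho>0$, there is an acyclic wired network that turns MAC output amplitudes $u(s)$ into acknowledgment amplitudes $v(s)$. It is built from the chains of Lemma 3, and flow $i$ has wired queueing delay $q_i$ and propagation delay $d_i$.

**Proof:** The matrices $M_S(m)$ with $|m|=1$ are unitary. Consider the closure of the group they generate. Its Lie algebra contains every $\mathrm i\Pi_S$.

Work in the orthonormal coordinates $u_i/\sqrt{x_i}$, with matrix units $e_{ik}$. Singletons $S$ give $\mathrm ie_{ii}$. Pairs then give $\mathrm i(e_{ik}+e_{ki})$, and commutators give $e_{ik}-e_{ki}$. These span all skew-Hermitian matrices, so the closure is the whole unitary group.

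At $s=\mathrm i\omega$, some finite product $Q$ of such matrices therefore takes $u$ as close as we wish to $(\|u\|/\|v\|)v$. In particular we can arrange that

$$|(Qu)_i|>|v_i|\quad\text{for all }i.$$

Shrink the multipliers in $Q$ slightly, so that each has modulus less than one and these inequalities still hold.

Suppose $Q$ has $n$ factors. Choose $\Lambda>0$ with $2n\Lambda<\min_i\min(q_i,d_i)$. Realize each factor by Lemma 3, with queueing delay $\Lambda$ and propagation delay $\Lambda$. Flows outside the corresponding set $S$ bypass that chain with propagation delay $2\Lambda$. The cascade acts as $e^{-2n\Lambda s}Q$.

Finally, give flow $i$ a chain of its own that uses up the remainder of $q_i$ and $d_i$. Choose its multiplier to be

$$m_i=e^{s(q_i+d_i)}\,\frac{v_i(s)}{(Qu(s))_i}.$$

At $s=\mathrm i\omega$ we have $0<|m_i|<1$, so Lemma 3 applies for small $\rho$. The resulting network takes $u(s)$ to $v(s)$. $\square$

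**Proof of Theorem 1(a):** Suppose $J_{ik}(0)\ne J_{ki}(0)$. For one of the two vectors $b=e_i\pm\mathrm ie_k$ we have $\operatorname{Im}(b^*J(0)b)<0$. Put

$$\hat B=sb,\qquad u(s)=[x]J(s)b,\qquad v_i(s)=E_i(s)\,(u_i(s)+sb_i).$$

These satisfy (15) with $\hat Y=v$.

Each $E_i$ is analytic near $0$, has real Taylor coefficients, and satisfies $E_i(0)=1$. Hence $|E_i(\mathrm i\omega)|^2=1+O(\omega^2)$. At $s=\mathrm i\omega$ this gives

$$\|v\|^2-\|u\|^2=2\operatorname{Re}\big(\bar s\,b^*J(s)b\big)+O(\omega^2)=2\omega\operatorname{Im}\big(b^*J(0)b\big)+O(\omega^2),$$

which is negative for small $\omega>0$.

The rational function $\det(sI+[x]J(s))$ is not identically zero. So we may fix such an $\omega$ at which the map $b\mapsto v(\mathrm i\omega)$ is invertible. A small change of $b$ then makes every $v_i(\mathrm i\omega)$ nonzero and preserves the strict inequality.

Lemma 4 now provides a network that closes the loop at some $s$ with $\operatorname{Re}s>0$. This is a growing mode with $u\ne0$, and Lemma 2 applies. $\square$

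**Proof of Theorem 1(b):** Let each route consist of the MAC queue followed by a delay $d_i$. Use the windows $w_i=B_i^*+x_id_i$. Then $\hat X_i=e^{-sd_i}u_i$. By (15), a mode with $u\ne0$ exists at a small $s\neq0$ if

$$p_s(\eta):=\det\big(I+[x]J(s)[\eta]\big)=0,\qquad\eta_i=\frac{1-e^{-sd_i}}s.\tag{18}$$

By Lemma 2, it suffices to solve (18) with $\operatorname{Re}s>0$. Put $H=[x]J(0)$. Either hypothesis on $J(0)$ passes to $H$.

*A negative principal minor.* We have $p_0(\eta)=\sum_S\det H_{S}\prod_{i\in S}\eta_i$, where $H_S$ is the principal submatrix on $S$. Take $\eta_i$ equal and large on a set with negative minor, and positive but sufficiently small elsewhere. This gives a vector $d>0$ with $p_0(d)<0$.

Fix a small real $s>0$, and use the delays $\theta d_i$ in (18). The determinant equals $1$ at $\theta=0$ and is negative at $\theta=1$. It therefore vanishes for some $\theta\in(0,1)$.

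*Unequal cycle products.* Number the three users $1,2,3$. Set $\eta_i=0$ for $i>3$, and let $\eta_3=t$ be real. A Schur complement gives

$$p_0(\eta)=(1+tH_{33})\big(1+H'_{11}\eta_1+H'_{22}\eta_2+\eta_1\eta_2\det H'\big).$$

Here $H'_{ik}=H_{ik}-rH_{i3}H_{3k}$ for $i,k\in\{1,2\}$, and $r=t/(1+tH_{33})$.

By hypothesis, $H'_{12}$ and $H'_{21}$ are linearly independent affine functions of $r$. Their product therefore changes sign. Since $r$ takes all real values with at most one exception, we can fix $t$ with $H'_{12}H'_{21}<0$. The equation $p_0=0$ then reads

$$\eta_1=-\frac{1+H'_{22}\eta_2}{H'_{11}+\eta_2\det H'}.$$

This is a real Möbius map with determinant $-H'_{12}H'_{21}>0$, so it preserves the lower half-plane. Thus $p_0$ has a zero with $\eta_1$ and $\eta_2$ in the open lower half-plane. At this zero the coefficient of $\eta_1$ is nonzero.

Move $\eta_3,\dots,\eta_N$ slightly into the lower half-plane. Then solve $p_{\mathrm i\omega}(\eta)=0$ for $\eta_1$. As $\omega\to0$, the solution converges to a point with all $\operatorname{Im}\eta_i<0$. Hence $z_i=1-\mathrm i\omega\eta_i$ satisfies $0<|z_i|<1$ for small $\omega>0$. Fix such an $\omega$ with $\det(\mathrm i\omega I+[x]J(\mathrm i\omega))\neq0$.

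Write $z_i=e^{-h_i-\mathrm i\varphi_i}$ with $h_i>0$ and $0\le\varphi_i<2\pi$. For an integer $n$, set

$$d_i=\frac{2\pi\lceil nh_i\rceil+\varphi_i}{\omega},\qquad s=\mathrm i\omega+\frac{\omega\xi}{2\pi n}.$$

As $n\to\infty$, we have $e^{-sd_i}\to e^{-\xi h_i-\mathrm i\varphi_i}$ locally uniformly in $\xi$. The determinant in (18) therefore converges to an entire function of $\xi$. This function vanishes at $\xi=1$ and has a nonzero limit as $\xi\to+\infty$. By Hurwitz's theorem, (18) has a root near $\xi=1$ for large $n$. At that root $\operatorname{Re}s>0$. $\square$

## APPENDIX III: SUPPORTING LEMMA AND PROOFS OF THEOREMS 2 AND 3

Put $h(y|x)=y\log(y/x)-y+x\ge0$, and write $a=\exp\nabla\Phi$. For any positive reference vector $x\in\mathbb R^M$, let $y_j=\sum_{i\text{ uses }j}x_i$. Define

$$V(t)=\sum_{i,j}\int_{t-d_{ij}}^{t+\lambda_j(t)}h(\dot D_{ij}(r)|x_i)\,dr+\sum_{j\ne0}(C_j-y_j)\lambda_j+\Phi(B)-\sum_{i\le N}B_i\log x_i.\tag{19}$$

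The first sum runs over all queues on all routes. For MAC queues we use the convention $\lambda_0=0$.

**Lemma 5:** Under the assumptions of Theorem 3, $V$ is locally Lipschitz, and almost everywhere

$$\dot V=-\sum_{j\ne0}C_j\,h(1+\dot\lambda_j\,|\,1)-\sum_{i:\,B_i>0}h\big(\dot X_i\,|\,a_i(B)\big).\tag{20}$$

**Proof:** For a wired link, $\tau(t)=t+\lambda_j(t)$ is Lipschitz and nondecreasing. By (1) and the change of variables formula, $\dot A_{ij}=\dot D_{ij}(\tau)\dot\tau$ almost everywhere. Products are read as zero where $\dot\tau=0$. The upper limit of the integral in (19) therefore contributes

$$\dot\tau\,h(\dot D_{ij}(\tau)|x_i)=h(\dot A_{ij}|x_i)-\dot A_{ij}\log\dot\tau+x_i(\dot\tau-1).$$

Where $\lambda_j>0$ we have $\sum_i\dot A_{ij}=C_j\dot\tau$. Almost everywhere on $\{\lambda_j=0\}$ we have $\dot\tau=1$. In both cases, summing over $i$ and adding $(C_j-y_j)\dot\lambda_j$ gives

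$$\sum_ih(\dot A_{ij}|x_i)-C_jh(\dot\tau|1).$$

For a MAC queue, the upper limit and the last two terms of (19) contribute

$$h(\dot D_{i0}|x_i)+(\dot X_i-\dot D_{i0})\log(a_i/x_i).$$

Where $B_i>0$, this equals $h(\dot X_i|x_i)-h(\dot X_i|a_i)$. Almost everywhere on $\{B_i=0\}$, it equals $h(\dot X_i|x_i)$.

Each lower limit contributes $-h(\dot D_{ij}(t-d_{ij})|x_i)$. This cancels the arrival term at the next queue on the route. For the last queue it cancels the term at the first queue, because $\dot X_i=\dot Y_i$. $\square$

**Proof of Theorem 3:**

*Stability.* Take $x$ to be the equilibrium rates, so that $\log x_i=\partial_i\Phi(B^*)$. Let $V^*=\Phi(B^*)-\sum_iB_i^*\log x_i$. By convexity, the last two terms of (19) are together at least $V^*$. All the other terms are nonnegative.

If some $B_i^*=0$, we have instead $\log x_i\le\partial_i\Phi(B^*)$ for that $i$. The same lower bound holds, because $B_i\ge0$.

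Suppose a solution is within $\delta$ of equilibrium for $t\le0$. At a link with $\lambda_j^*>0$, the departure rates on $[0,\lambda_j(0)]$ are values of $C_j\dot A_{ij}/\sum_k\dot A_{kj}$ at nonpositive times. They are therefore close to $x_i$. At any other link, this interval has length at most $\delta$ and the rates are bounded. Hence $V(0)-V^*\to0$ as $\delta\to0$.

By (20), for $t\ge0$,

$$\int_{t-d_{i0}}^th(\dot D_{i0}|x_i)\le V(0)-V^*.$$

For each $\eta>0$ there is a constant $c_\eta$ with $|y-x_i|\le\eta+c_\eta h(y|x_i)$ for all $y\ge0$. Covering a unit interval by intervals of length $d_{i0}$ now proves stability.

*Convergence.* The windows bound all backlogs. Therefore all rates are bounded, and $V$ is bounded for any fixed reference vector. We have $h(y|x)\ge(y-x)^2/(2\max(x,y))$. So (20) shows that $\dot\lambda$ and $\dot B$ are square integrable.

Take any sequence $t_n\to\infty$. Translate time by $t_n$, and subtract $X_i(t_n)$ from all counts of flow $i$. Along a subsequence, the translated solutions converge locally uniformly. The limit has constant delays $\bar\lambda$ and constant backlogs $\bar B$. Following flow $i$ once around its route gives

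$$X_i(t)=X_i(t-d_i-\bar q_i)+w_i-\bar B_i$$

in the limit. Thus all counts of flow $i$ have mean slope

$$\bar x_i=\frac{w_i-\bar B_i}{d_i+\bar q_i}.$$

The service rules also pass to the limit. They give

- $\sum_{i\text{ uses }j}\bar x_i\le C_j$, with equality if $\bar\lambda_j>0$;
- $\bar x_i\le a_i(\bar B)$ for $i\le N$, with equality if $\bar B_i>0$.

In particular $\bar x_i>0$, whether or not $\bar B_i$ vanishes. The second condition says that $\bar B$ attains the supremum in (7) at $\bar x$.

For any feasible $x$, the objective in (8) is at most

$$\sum_i\big((w_i-\bar B_i)\log x_i-(d_i+\bar q_i)x_i\big)+\Phi(\bar B)+\sum_j\bar\lambda_jC_j.$$

Equality holds at $x=\bar x$, and $\bar x$ is the unique maximizer of this upper bound. Hence $\bar x$ is the unique solution $x^\circ$ of (8). Since the sequence $t_n$ was arbitrary, $(w_i-B_i)/(d_i+q_i)\to x_i^\circ$.

In every limit, $X_i$ is nondecreasing and gains at most $w_i$ per period. Therefore, for each $L>0$,

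$$\limsup_{t\to\infty}|X_i(t+L)-X_i(t)-x_i^\circ L|\le w_i.$$

Letting $L$ grow gives $X_i(t)/t\to x_i^\circ$. $\square$

**Proof of Theorem 2:**

(i) ⇒ (iii). Fixed windows are elastic. By Theorem 1, the Jacobian of $\log a$ is symmetric with nonnegative principal minors at each point of $\Omega$. It is thus symmetric and positive semidefinite almost everywhere.

Since $\log a$ is locally Lipschitz, its mollifications have symmetric positive semidefinite Jacobians on compact boxes inside the open orthant. There they are gradients of convex functions. Passing to the limit gives (iii) on the open orthant, and continuity extends it to the boundary.

(iii) ⇒ (i). By Theorem 3, the memoryless rule $\alpha=a(B)$ is compatible.

(iii) ⇒ (ii). Define $R$ by (7). Then $\sum_iB_i\log\alpha_i-R(\alpha)\le\Phi(B)$ for all $\alpha$. By convexity of $\Phi$, equality holds at $\alpha=a(B)$.

(ii) ⇒ (iii). Let $\Phi(B)$ be the maximum in (6). It is finite and convex, and $\log a(B)$ is a subgradient at $B$. A convex function with a continuous selection of subgradients has that selection as its gradient. $\square$

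## APPENDIX IV: PROOFS FOR SECTIONS IV AND V

**Proof of Theorem 4:** Put $J_1(s)=(J(s)-J(0))/s$. This matrix is analytic on the closed right half-plane and vanishes at infinity. Since $J(0)$ is symmetric,

$$\frac{J(\mathrm i\omega)-J(\mathrm i\omega)^*}{\mathrm i\omega}=J_1(\mathrm i\omega)+J_1(\mathrm i\omega)^*.$$

Hence $0\le\Gamma<\infty$.

Let $b$ be a backlog amplitude and $u=[x]J(\varepsilon s)b/s$ the corresponding MAC output. The MAC input is $u+b$, and

$$\|u+b\|^2-\|u\|^2=\|b\|^2+2\varepsilon\operatorname{Re}\big(b^*J_1(\varepsilon s)b\big)+2\operatorname{Re}(1/s)\,b^*J(0)b.\tag{21}$$

(a) Suppose $\varepsilon\Gamma\le1$. The sum of the first two terms on the right of (21) is nonnegative on the imaginary axis. By the minimum principle for harmonic functions, it is nonnegative throughout the right half-plane. The third term is also nonnegative there. Thus the MAC does not increase the norm when $\operatorname{Re}s>0$.

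By (16), a link with positive delay acts as $e^{-s\lambda_j^*}$ times an orthogonal projection, in the weighted norm on its flows. A link with spare capacity acts as the identity. With fixed windows, every input amplitude is $e^{-sd_{ij}}$ times the preceding output amplitude on the same route. So $\mathcal S=\sum_{i,j}|\hat D_{ij}|^2/x_i$ satisfies

$$\mathcal S\le e^{-2\operatorname{Re}(s)\min d_{ij}}\,\mathcal S.$$

Hence all count amplitudes vanish, and so do the delay and backlog amplitudes. Finally $\hat\zeta=0$, because $F_\zeta$ has no eigenvalue in the right half-plane.

(b) Suppose $\varepsilon\Gamma>1$. Then (21) is negative for some $b$ and some $s=\mathrm i\omega$ with $\omega>0$. As in the proof of Theorem 1(a), small changes of $\omega$ and $b$ make every coordinate of $v=u+b$ nonzero. Apply Lemma 4 with any $q_i,d_i>0$ and the corresponding fixed windows. Then apply Lemma 2. $\square$

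**Proof of Corollary 2:** Let mobile $i$ be tracked by sector $i$, and take

$$\gamma=\tfrac52,\qquad K=\tfrac{17}{23},\qquad\frac{g_{12}}{g_{11}}=\tfrac14,\qquad\frac{g_{21}}{g_{22}}=\tfrac{18}{25}.$$

Put $r_i=\gamma\alpha_i/(W+\gamma\alpha_i)$. Power control is in equilibrium when $g_{ii}P_i=r_iZ_iN_0W$. This gives

$$Z_1=1+r_1Z_1+\tfrac{18}{25}r_2Z_2,\qquad Z_2=1+\tfrac14r_1Z_1+r_2Z_2.\tag{22}$$

With $\nu_i=B_i/\alpha_i$, the first-order condition for (11) is

$$\gamma(\sigma+B_i)=p_i\,r_i(1-r_i).\tag{23}$$

Take $\alpha=(W/10,\,W/5)$, so that $r=(1/5,\,1/3)$. Then (22) gives $Z_1=40/23=1+K$ and $Z_2=75/46<1+K$. Hence $\mu_2=0$, $p_1=\mu_1$ and $p_2=\frac{18}{25}\mu_1$. The right side of (23) equals $4\mu_1/25$ for both users. So (23) holds with $B_1=B_2=B_0$ and $\mu_1=25\gamma(\sigma+B_0)/4$.

Choose $B_0>0$ small compared with $\sigma$. The objective in (11) is then strictly concave in $r$ on the allowed range $0<r\le5/13$. Near this point, (23) therefore describes the maximizer and defines $\alpha$ as a smooth function of $(\mu_1,B)$.

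Differentiate (22) with $Z_1$ held fixed, using $dr_i=r_i(1-r_i)\,d\log\alpha_i$. Eliminating $dZ_2$ gives

$$872\,d\log\alpha_1+1125\,d\log\alpha_2=0.$$

Differentiating (23) gives

$$(1-2r_i)\,d\log\alpha_i=\frac{dB_i}{\sigma+B_0}-d\log\mu_1.$$

These equations determine $d\alpha$ and $d\mu_1$ uniquely from $dB$, and (22) then determines $dP$. So $F_\zeta$ is invertible. Solving them gives

$$J(0)=\frac{3}{2897(\sigma+B_0)}\begin{pmatrix}1125&-1125\\-872&872\end{pmatrix},$$

which is not symmetric. $\square$

**Proof of Proposition 1:** Put $y_i=\log P_i$, and define

$$L(y,\mu)=\sum_i(\sigma+B_i)\log\frac{Wg_{il_i}P_i}{\gamma I_i}-\sum_l\mu_l(Z_l-1-K).$$

Then $\partial L/\partial y_i=\sigma+B_i-P_i\pi_i$. Equations (10) and (12) become

$$\dot y_i=\frac{k_i}{P_i\pi_i}\frac{\partial L}{\partial y_i},\qquad\dot\mu_l=-\beta\frac{\partial L}{\partial\mu_l}.$$

Because the noise is positive, $\log I_i$ has a positive definite Hessian in the variables $(y_k)_{k\ne i}$. Each $Z_l$ is convex in $y$. Since $N\ge2$, the matrix $Q=-\nabla_y^2L$ is positive definite.

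With $B$ fixed, the linearized equations are

$$\Theta\dot y=-Qy-\Xi^T\mu,\qquad\dot\mu=\beta\,\Xi y.$$

Here $\Theta$ is positive and diagonal. The matrix $\Xi=(\partial Z_l/\partial y_i)$, restricted to the tight sectors, has full row rank. An eigenvector with eigenvalue $s$ satisfies

$$\operatorname{Re}(s)\,\big(y^*\Theta y+|\mu|^2/\beta\big)=-y^*Qy.$$

If $\operatorname{Re}s\ge0$, this forces $y=0$ and then $\mu=0$. So all eigenvalues of $F_\zeta$ have negative real part.

For nearby $B$, the equilibrium satisfies the KKT conditions of a concave program in $y$. Thus $a(B)$ maximizes $\sum_i(\sigma+B_i)\log\alpha_i$ over all rates attainable with $Z_l\le1+K$ in every sector. The optimal value is convex in $B$ and has gradient $\log a(B)$. Its Hessian $J(0)$ is therefore symmetric and positive semidefinite. $\square$
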